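# The Minimax Number of Labels for Safe Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

**Contribution(s)**

1. We determine, up to logarithmic factors, how many human labels safe RLHF needs in a tabular discounted CMDP, and we attain this number in polynomial time.

   *Context:* Liu, Kline and Wei (2026) introduced the setting. Their guarantee needs order $\varepsilon^{-4}$ labels and comes without a lower bound.

2. We determine the same quantity for link functions that are informative only near zero, including the Bradley–Terry link.

   *Context:* For that link, the earlier guarantee is exponential in the horizon.

## Abstract

Safe reinforcement learning from human feedback (safe RLHF) maximizes helpfulness under a harmlessness constraint when both are observed only through binary labels. Liu, Kline and Wei (2026) posed it as a discounted constrained Markov decision process (CMDP) and proved a rate that requires order $\varepsilon^{-4}$ labels. We find the minimax number of labels. With $S$ states, $A$ actions, horizon $h=1/(1-\gamma)$ and $L$-Lipschitz inverse links, it is $\tilde\Theta(L^2SA\min\{S,h\}/\varepsilon^2)$ if a violation of $\varepsilon$ is allowed. Zero violation multiplies it by $(h/\xi)^2$, where $\xi$ is the Slater margin. A polynomial-time algorithm attains both bounds with trajectories of length $O(h)$. For the Bradley–Terry link, where $L$ is exponential in $h$, we show that the minimax number is $\tilde\Theta((SA\min\{S,h\}+h^2)/\varepsilon^2)$ for small $\varepsilon$.

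## 1 Introduction

Language models are trained to be helpful and harmless, and the two goals can conflict. Safe RLHF (Dai et al., 2023) collects separate human judgments for each goal and treats harmlessness as a constraint. These judgments are far more expensive than simulated interactions, so their number is the main cost.

Liu, Kline and Wei (2026) gave a global guarantee for this problem in a discounted CMDP. Their natural policy gradient primal-dual method runs for $T$ iterations and shows each pair of length-$H$ trajectories to $M$ evaluators. Their Theorem 3.1 bounds the expected average optimality gap and constraint violation by

$$
O\Big(\frac1{\sqrt T}+L\sqrt{\frac{\log M}{M}}+\frac{\gamma^H}{1-\gamma}\Big).\tag{1}
$$

However, each iteration needs new labels at all $SA$ state–action pairs. With the constants in their proof, accuracy $\varepsilon$ costs about $L^2SAh^8/(\xi^2\varepsilon^4)$ labels. Moreover, $L\ge e^{h/2}$ for the Bradley–Terry link.

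An $\varepsilon^{-2}$ rate alone is not hard to reach. Learning every reward to accuracy $\varepsilon/h$ from one-step comparisons costs about $L^2SAh^2/\varepsilon^2$ labels. Existing reward-learning methods for unconstrained problems also have this rate, with at least quadratic dependence on $SA$ (Wang et al., 2023; Zhan et al., 2023). In this paper, we find the optimal dependence on all the parameters together.

**Summary of contribution:**

- Under the assumptions of Liu et al., $\tilde O(L^2SA\min\{S,h\}/\varepsilon^2)$ labels suffice (Theorem 3.1). The output is one stationary policy, and the guarantee holds with high probability. The theorem covers smaller violation tolerances too, including zero.
- If the inverse links are $L$-Lipschitz only for arguments in $[-w,w]$, the extra cost is $\tilde O(L^2h^2/(w^2\varepsilon^2))$ (Theorem 4.1). This removes the exponential factor for Bradley–Terry feedback.
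- Both bounds are optimal up to logarithms, separately for helpfulness and harmlessness labels (Theorem 5.1).

Our methods differ from that of Liu et al. in two respects. We build tables that stand in for the reward and the utility, which they avoid. We also compare short trajectories and trajectories with different initial states, which their feedback model permits but their algorithm does not use.

## 2 Preliminary

**Infinite Horizon Discounted CMDP:** Consider a CMDP $(\mathcal S,\mathcal A,P,r,g,b,\gamma,\rho)$ with $S$ states, $A$ actions, reward and utility $r,g:\mathcal S\times\mathcal A\to[0,1]$, threshold $b\ge0$ and discount $\gamma\in(0,1)$. Write

$$
d=SA,\qquad h=\frac1{1-\gamma},\qquad K=\min\{S,h\}.
$$

For $v\in\mathbb R^d$, let $V_v^\pi=\mathbb E^\pi\sum_t\gamma^tv(s_t,a_t)$ with $s_0\sim\rho$. A simulator samples from $\rho$ and from any $P(\cdot\mid s,a)$. The learner does not know $P,\rho,r,g$ or $b$.

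**Finite Horizon Segment Return:** A *segment* of length $k$ is a sequence $\tau=(s_t,a_t)_{t<k}$ whose transitions have positive probability. Its return is $R_v(\tau)=\langle\phi(\tau),v\rangle$, where $\phi(\tau)=\sum_{t<k}\gamma^te_{s_t,a_t}$. Put $G_k=\sum_{t<k}\gamma^t$ and $\kappa_k=1/(1-\gamma^k)$.

To draw the *random $k$-segment* of a policy, draw an independent index $I\ge 0$ with $\mathbb P(I=i)=\gamma^{ik}/\kappa_k$. Run the policy and keep steps $Ik,\dots,Ik+k-1$. Then, with no truncation error,

$$
V^\pi_v=\kappa_k\,\mathbb E R_v(\tau).\tag{2}
$$

**Human Feedback:** A label is an independent bit with mean $\sigma(x)$. We call $x$ the *argument* of the query. For segments $\tau,\tau'$ of equal length, there are three queries:

- a helpfulness comparison, with mean $\sigma_r(R_r(\tau)-R_r(\tau'))$;
- a harmlessness comparison, with mean $\sigma_g(R_g(\tau)-R_g(\tau'))$;
- an absolute harmlessness judgment, with mean $\sigma_c(R_g(\tau)-b)$.

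Let $n_r$ count labels of the first kind and $n_g$ those of the other two.

**Link function:** A link is a known nondecreasing map $\mathbb R\to[0,1]$.

**Assumption 2.1.** For known $L$ and $w\in[1+\gamma,h]$, each link satisfies $\sigma(x')-\sigma(x)\ge(x'-x)/L$ whenever $-w\le x\le x'\le w$.

This forces $L\ge2w$. The assumption of Liu et al. gives the case

$$
w=w_0:=h(1-\gamma^{h+1})\ge\max\{1+\gamma,\ h/2\}.
$$

To *measure* an argument $x\in[-w,w]$, average $M$ labels, clip the average to $[\sigma(-w),\sigma(w)]$ and apply $\sigma^{-1}$ (Zhang and Ying, 2024). The mean squared error is at most $L^2/(4M)$. By Hoeffding's inequality, accuracy $\zeta$ with probability $1-\delta$ costs $\lceil L^2\zeta^{-2}\log(2/\delta)\rceil$ labels.

**Problem Formulation:** Let $\pi^\star$ be a stationary policy that maximizes $V_r^\pi$ subject to $V_g^\pi\ge b$, with value $V_r^\star$.

**Assumption 2.2 (Slater condition).** Some stationary $\bar\pi$ has $V_g^{\bar\pi}\ge b+\xi$, for a known $\xi>0$.

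For $\varepsilon>0$ and $\nu\ge0$, a policy is an *$(\varepsilon,\nu)$-solution* if $V_r^\pi\ge V_r^\star-\varepsilon$ and $V_g^\pi\ge b-\nu$. Define

$$
\varepsilon_g=\nu+\xi\varepsilon/h .
$$

Thus $\varepsilon_g\in[\varepsilon,2\varepsilon]$ for $\nu=\varepsilon$, and $\varepsilon_g=\xi\varepsilon/h$ for zero violation. In our bounds, $\tilde O$ hides absolute constants and powers of $\log(2dh/\delta)$. It hides no dependence on $\varepsilon$ or $L$.

## 3 OSAE-HF: One-Shot Advantage Estimation from Human Feedback

The advantage function of any one policy determines all value differences between policies. We therefore choose a single behavior policy $\mu$, without using labels, and estimate its advantages once.

### 3.1 Algorithm

From here on, $H$ is the largest power of two not exceeding $h$, and $k_0$ is the largest power of two not exceeding $\max\{1,w/2\}$. A *block* is a segment of length $k_0$. Steps 2–5 are run for $f=r$ with $\alpha=\varepsilon/1000$ and for $f=g$ with $\alpha=\varepsilon_g/1000$.

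**Step 1: Build a coarse model.** Form empirical distributions $\hat\rho$ and $\hat P(\cdot\mid s,a)$ with $\ell_1$ error at most $1/(8h^2)$. Write $\hat V$ for values in this model. A segment is *observed* if its transitions have positive probability under $\hat P$. Random segments are drawn from this model, so evaluators see only observed segments.

**Step 2: Collect a pilot estimate.** Fix a pair $(s^\circ,a^\circ)$. Use one-step comparisons to measure each $f(s,a)-f(s^\circ,a^\circ)$ to accuracy $\alpha/2$, and clip the results to obtain $\tilde f\in[-1,1]^d$. Fix an observed block $\tau_0$. Define the unknown shift $c_f$ and *residual* $u$ by

$$
f=\tilde f+c_f+u,\qquad R_u(\tau_0)=0 .
$$

Since $c_f$ is a weighted average of the entries of $f-\tilde f$, we have $\|u\|_\infty\le\alpha$.

**Step 3: Choose the behavior policy.** Let $\rho'$ be the average of $\hat\rho$ and the uniform distribution. Let $\mathcal Q$ be the set of occupancy measures $q_{sa}=\sum_t\gamma^t\mathbb P(s_t=s,a_t=a)$ in the model started from $\rho'$. For positive $q$, define a distribution on deterministic policies by

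$$
\omega_q(\pi)=\frac{\det(\mathrm{Id}-\gamma\hat P_\pi)\prod_sq_{s,\pi(s)}}{Z(q)},\qquad p_{sa}=\omega_q(\pi(s)=a),
$$

where $Z(q)$ normalizes. Use Lemma C.2 to find a positive $q\in\mathcal Q$ with

$$
\sum_{s,a}\Big(p_{sa}+\frac1A\Big)\frac{q'_{sa}}{q_{sa}}\le4S\quad\text{for all }q'\in\mathcal Q.\tag{3}
$$

Set $\mu(a\mid s)\propto q_{sa}$.

**Step 4: Estimate the advantage of the residual.** Starting from $\rho'$, draw a segment $\tau$ and scores $\psi_{sa}$ as follows.

- If $h\le S$, let $\tau$ be the random $H$-segment of $\mu$, and set
$$\psi_{sa}=\kappa_H\sum_{t<(I+1)H}\mathbf 1\{s_t=s\}\big(\mathbf 1\{a_t=a\}-\mu(a\mid s)\big).$$
- If $S<h$, draw $\pi\sim\omega_q$, let $\tau$ be the random $H$-segment of $\pi$, and set
$$\psi_{sa}=\kappa_H\big(\mathbf 1\{\pi(s)=a\}-p_{sa}\big).$$

Compare $\tau$ with a fixed observed segment $\tau_1$ of length $H$. Estimate the $d$ numbers $\mathbb E[\psi_{sa}(R_u(\tau)-R_u(\tau_1))]$ by Lemma B.2 with $m=dK$, and divide by $q_{sa}$ to obtain $\hat{\mathsf A}(s,a)$. Estimate $\hat V_u^\mu$ by a number $\hat v$, using (2) and Lemma B.3. Put $W(\pi)=\hat v+\hat V^\pi_{\hat{\mathsf A}}$.

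**Step 5: Correct the pilot.** Choose $\hat u\in[-\alpha,\alpha]^d$ to minimize $\max_\pi|\hat V_{\hat u}^\pi-W(\pi)|$, where $\pi$ ranges over deterministic stationary policies. Set $F_f=\tilde f+\hat u$.

**Step 6: Locate the threshold.** Use Lemma B.4 to compute an estimate $\hat\beta$ of $\beta=c_gh-b$.

**Step 7: Optimize without further labels.** Build a second empirical model with $\ell_1$ error at most $\min\{\varepsilon,\varepsilon_g\}/(2000h^2)$, and write $\check V$ for its values. Solve the occupancy-measure linear program

$$
\max_\pi\ \check V^\pi_{F_r}\quad\text{subject to}\quad\check V^\pi_{F_g}+\hat\beta\ge\varepsilon_g/4-\nu.\tag{4}
$$

### 3.2 Analysis

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $w=w_0$, and let $\varepsilon,\varepsilon_g\le1$. With probability at least $1-\delta$, OSAE-HF returns a stationary $(\varepsilon,\nu)$-solution. It uses*

$$
n_r=\tilde O\Big(\frac{L^2dK}{\varepsilon^2}\Big),\qquad n_g=\tilde O\Big(\frac{L^2dK}{\varepsilon_g^2}\Big)
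$$

*labels, all on segments of length $O(h)$. Its simulator calls and expected running time are polynomial in $d,h,L,1/\varepsilon,1/\varepsilon_g$ and $\log(1/\delta)$.*

Appendix C contains the proof. The next statement has the same form as (1).

**Corollary 3.1.** *Under the same assumptions, a total of $n$ labels suffices to run Steps 1–6 with both accuracies equal to $\varepsilon_n=\tilde O(L\sqrt{dK/n})$, provided $\varepsilon_n\le1$. Replace the right side of the constraint in (4) by $-\varepsilon_n/4$, and apply $T$ iterations of the natural policy gradient primal-dual method of Ding et al. (2020). With probability at least $1-\delta$,*

$$
\frac1T\sum_{t<T}\big(V_r^\star-V_r^{\pi_t}\big)\le O\Big(\frac{h^2}{\sqrt T}\Big)+\varepsilon_n,\qquad
\Big[b-\frac1T\sum_{t<T}V_g^{\pi_t}\Big]_+\le O\Big(\frac{(\xi+\xi^{-1})h^2}{\sqrt T}\Big)+\varepsilon_n .
$$

**Insights:** The method behind (1) uses $n\ge dTM$ labels, so its feedback term is at least of order $L\sqrt{dT/n}$. Corollary 3.1 replaces $T$ by $K$ in this term and has no truncation term. When $h\le S$, the saving arises because one label informs about $h$ decisions. When $S<h$, drawing a deterministic policy repeats each decision at every visit, and the variance of the scores no longer grows with $h$.

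Step 7 may use any CMDP solver. For known $\rho$ and known tables in $[0,1]$, Theorem 2 of Vaswani et al. (2022) returns a mixture policy with gap and violation $\varepsilon$ from order $dh^3/\varepsilon^2$ simulator calls, up to logarithms. With that solver, the case $\nu=\varepsilon$ takes order $dh^3/\varepsilon^2+Sdh^4$ calls in total, again up to logarithms.

## 4 AL-HF: Anchor Ladder Method from Human Feedback

For $h\ge2$, the Bradley–Terry link $\sigma(x)=1/(1+e^{-x})$ satisfies Assumption 2.1 with $w=2$ and $L=10$. To use this constant, we compare each segment with a reference segment of similar return. The reference segments are calibrated from short to long.

### 4.1 Algorithm

AL-HF replaces Steps 3 and 4 of OSAE-HF by the following steps.

**Step A: Choose anchors.** Let $k_j=2^jk_0$ for $j=0,\dots,J$, where $k_J=H$. Every block has anchor $\tau_0$. For a longer segment, round each term of $R_{\tilde f}(\tau)$ down to a multiple of $w/(8h)$, and call the sum $\bar R(\tau)$. For each $j\ge1$, group the observed segments of length $k_j$ by $\lfloor2\bar R(\tau)/w\rfloor$. Pick one *anchor* in each nonempty group, and let $\mathrm{anc}(\tau)$ be the anchor of the group of $\tau$.

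**Step B: Calibrate the anchors.** Split each anchor of length $k_j$, $j\ge1$, into halves, and compare each half with its own anchor. Lemma D.1 turns these measurements into estimates of $R_u$ at all anchors, with accuracy $\alpha$.

**Step C: Estimate values.** For observed segments of length $H$, put $z(\tau)=\phi(\tau)-\phi(\mathrm{anc}(\tau))$. Sample $\tau$ from a G-optimal design on these vectors and compare it with its anchor. Form $W(\pi)$ as in Appendix D.

### 4.2 Analysis

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\varepsilon,\varepsilon_g\le w/h$, and put*

$$
D_w=dK+(h/w)^2 .
$$

*(a) With probability at least $1-\delta$, AL-HF returns a stationary $(\varepsilon,\nu)$-solution using $n_r=\tilde O(L^2D_w/\varepsilon^2)$ and $n_g=\tilde O(L^2D_w/\varepsilon_g^2)$ labels.*

*(b) A variant with polynomial expected running time has the same guarantee with $dK+K^2(h/w)^2$ in place of $D_w$.*

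Appendix D contains the proof. Part (a) enumerates segments or policies and can take exponential time. Part (b) matches its label bound whenever $d\ge K(h/w)^2$.

## 5 Lower Bound

The lower bound holds for every choice of links satisfying

$$
\mathrm{kl}(\sigma(x),\sigma(x'))\le10^3L^{-2}(x-x')^2e^{-|x|/w}\quad\text{for }|x-x'|\le1,\tag{5}
$$

where kl is the divergence between Bernoulli distributions. Two examples satisfy both (5) and Assumption 2.1:

- the Bradley–Terry link, with $(w,L)=(2,10)$;
- the link $\frac12+\frac{3w}L\tanh\frac x{2w}$, for any admissible $w$ and any $L\ge6w$.

**Theorem 5.1.** *Let $S\ge8$, $A\ge2$, $\gamma\ge0.9$, $w\ge1$, $0<\xi\le h/8$ and $\varepsilon,\varepsilon_g\le10^{-3}$, and let the links satisfy (5). Suppose a learner with label budgets $n_r,n_g$ returns an $(\varepsilon,\nu)$-solution with probability at least $0.9$ on every CMDP satisfying Assumption 2.2. Then, for an absolute constant $c>0$,*

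$$
n_r\ge c\,\frac{L^2D_w}{\varepsilon^2},\qquad n_g\ge c\,\frac{L^2D_w}{\varepsilon_g^2}.
$$

*This holds even if the learner knows $P,\rho,b$, adaptively chooses segments of any length, and returns a history-dependent policy.*

Appendix E contains the proof. Combining the three theorems gives the following.

**Corollary 5.1.** *In the parameter range of Theorem 5.1, and for $L\ge6w_0$, the minimax number of labels under the assumptions of Liu et al. is $\tilde\Theta\big(L^2dK(\varepsilon^{-2}+\varepsilon_g^{-2})\big)$. For the Bradley–Terry link, if also $\varepsilon,\varepsilon_g\le2/h$, it is $\tilde\Theta\big((dK+h^2)(\varepsilon^{-2}+\varepsilon_g^{-2})\big)$.*

## 6 Conclusion

The label cost of tabular safe RLHF has two parts. Learning which actions are better contributes $SA\min\{S,h\}$, and relating returns that evaluators cannot compare directly contributes $(h/w)^2$. Zero violation raises only the number of harmlessness labels. We leave open a polynomial-time algorithm attaining Theorem 4.1(a) when $d<K(h/w)^2$. We also do not address unknown links or safety during data collection.

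# Supplementary Materials

## A Related work

**RLHF.** The problem and its three feedback channels come from Liu et al. (2026). Chen et al. (2026) keep every training policy feasible, at a cost of order $\varepsilon^{-8}$ labels. They also reduce the inversion bias to $O(1/M)$ for twice differentiable inverse links. Chayti et al. (2026) remove that bias for suitably analytic inverses and avoid saturation by keeping the queried gaps small. Our inverses are only Lipschitz, so we use multilevel Monte Carlo (Giles, 2008). Wang et al. (2023) and Zhan et al. (2023) already separate labeling from exploration.

**Trajectory feedback and experimental design.** Lancewicki and Mansour (2025) and Zhang et al. (2025) obtain sharp regret bounds for episodic MDPs with numerical trajectory feedback. The former use one return for all the decisions in an episode, and the latter exploit the limited number of trajectories. We use both ideas when $h\le S$.

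The first score in Step 4 is that of Williams (1992). Logarithmic-barrier designs over occupancy measures appear in Li et al. (2024), and the determinant expansion in Lemma C.1 appears in Attia and Oliu-Barton (2019). Step C follows Camilleri et al. (2021) in estimating each direction robustly. We are not aware of earlier uses of the determinant-weighted score with the design (3), or of the calibration in Lemma D.1.

**Constrained Markov Decision Process.** Vaswani et al. (2022) found the factor $(h/\xi)^2$ between relaxed and strict feasibility for simulator calls. We show that the same factor governs harmlessness labels. Our first hard family adapts the multi-task bandit construction (see Cohen et al., 2017).

## B Supporting Lemmas

Each algorithm has a constant number of stages. Each stage uses fresh samples and receives a constant share of $\delta$. We argue conditionally on the success of earlier stages.

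In both upper bounds, $\alpha\le w/(8h)$. Write $\kappa_0=\kappa_{k_0}$. The definitions of $H$ and $k_0$, together with $\gamma\le e^{-1/h}$ and $\gamma^{h-1}\ge1/e$, give

$$
\kappa_H\le3,\quad\gamma^{H-1}\ge1/e,\quad w/4<k_0\le\min\{w,H\},\quad\kappa_0\le8h/w,\quad G_{2k_0}\le w.\tag{6}
$$

For segments of equal length, the shift $c_f$ cancels:

$$
R_f(\tau)-R_f(\tau')=\big[R_{\tilde f}(\tau)-R_{\tilde f}(\tau')\big]+\big[R_u(\tau)-R_u(\tau')\big].\tag{7}
$$

The first bracket is known. The second has absolute value at most $2h\alpha\le w/4$.

**Lemma B.1.** *With probability $1-\delta$, $O((S+\log(2d/\delta))/\eta^2)$ draws per distribution give a model with all $\ell_1$ errors at most $\eta$. For every stationary $\pi$ and every $v$, the value in that model is then within $h^2\eta\|v\|_\infty$ of $V_v^\pi$.*

*Proof.* For the first claim, use Hoeffding's inequality and a union bound over distributions and subsets of $\mathcal S$. By induction, the two laws of $(s_t,a_t)$ differ by at most $(t+1)\eta$ in $\ell_1$. Finally, $\sum_t(t+1)\gamma^t=h^2$. ∎

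The next lemma controls the bias of link inversion.

**Lemma B.2.** *Let $X$ be a random object that the learner can sample. Suppose it determines a query with argument $x\in[-w,w]$ and a known number $\tilde x$, and that $y=x-\tilde x$ satisfies $|y|\le2h\alpha$. Let $\psi_1,\dots,\psi_N$ be known square-integrable functions of $X$, and let $m\ge1$. With probability $1-\delta$, every $\mathbb E[\psi_iy]$ can be estimated within $\alpha\sqrt{\mathbb E\psi_i^2/m}$ using a total of*

$$
O\big(mL^2\alpha^{-2}\log^2(2mh)\log(2N/\delta)\big)
$$

*labels.*

*Proof.* Put $\Gamma=2h\alpha\le L$ and $Y_0=0$. For $\ell\ge1$, measure $x$ with $M_\ell=\lceil2^\ell L^2/\Gamma^2\rceil$ labels and subtract $\tilde x$ to obtain $Y_\ell$. For all $\ell\ge0$ we have $\mathbb E[(Y_\ell-y)^2\mid X]\le2^{-\ell}\Gamma^2$. Hence

$$
\mathbb E[(Y_\ell-Y_{\ell-1})^2\mid X]\le6\cdot2^{-\ell}\Gamma^2 .
$$

Let $\ell_*=\lceil\log_2(32h^2m)\rceil$. For each $1\le\ell\le\ell_*$, average $\psi_i(X)(Y_\ell-Y_{\ell-1})$ over $6\ell_*2^{\ell_*-\ell}$ independent draws. Add these averages. The same draws and labels serve all $i$.

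The sum has mean $\mathbb E[\psi_iY_{\ell_*}]$. Its variance is at most $2^{-\ell_*}\Gamma^2\mathbb E\psi_i^2$. By Cauchy–Schwarz, its squared bias obeys the same bound. Its mean squared error is therefore at most $\alpha^2\mathbb E\psi_i^2/(4m)$, so it has the stated accuracy with probability at least $3/4$.

One such estimate uses $O(\ell_*^22^{\ell_*}L^2/\Gamma^2)=O(\ell_*^2mL^2/\alpha^2)$ labels. For each $i$, take the median of $O(\log(2N/\delta))$ independent repetitions and apply a union bound. ∎

**Lemma B.3.** *For any random observed block $B$ that the learner can sample, $\kappa_0\mathbb ER_u(B)$ can be estimated within $\alpha$, with probability $1-\delta$, using $\tilde O(L^2(h/w)^2/\alpha^2)$ labels.*

*Proof.* Compare $B$ with $\tau_0$. The argument has absolute value at most $G_{k_0}\le w$. By (7) and $R_u(\tau_0)=0$, Lemma B.2 applies with $y=R_u(B)$, $\psi\equiv\kappa_0$ and $m=\kappa_0^2$. ∎

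An absolute judgment is guaranteed to be informative only for a segment whose return is close to the unknown $b$. We find two such segments among the prefixes of one path.

**Lemma B.4.** *With probability $1-\delta$, the number $\beta=c_gh-b$ can be estimated within $3\alpha$ in polynomial time, using $\tilde O(L^2(h/w)^2/\alpha^2)$ labels on segments of length $O(h\log(8h/w))$.*

*Proof.* Let $N$ be the least positive integer with $h\gamma^{Nk_0}\le w/8$. Lemma B.1 gives $\hat V_g^{\pi^\star}\ge b-1/8$. Hence some observed segment of length $Nk_0$ has $R_g\ge b-w/4$.

By dynamic programming, find an observed segment of this length that maximizes $R_{\tilde g}$. By (7), it has $R_g\ge b-w/2$. Extend it to an observed segment with one more block, and write its blocks as $B_0,\dots,B_N$. With $\gamma_0=\gamma^{k_0}$, put

$$
x_i=\sum_{j<i}\gamma_0^jR_g(B_j)-b .
$$

For $i\ge1$, this is the argument of the absolute query on the first $i$ blocks. The sequence is nondecreasing, with $x_0\le0$ and $x_N\ge-w/2$.

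For $1\le i\le N$, estimate $\sigma_c(x_i)$ within $w/(8L)$, and accept $i$ if the estimate is at least $\sigma_c(-3w/4)$. This costs $\tilde O(NL^2/w^2)$ labels, which is within the budget. Every $i$ with $x_i\ge-w/2$ is accepted, and every $i$ with $x_i\le-w$ is rejected. The first accepted $i$ therefore has $x_{i-1}\le0$ and

$$
-w\le x_i\le x_{i+1}\le x_{i-1}+G_{2k_0}\le w .
$$

Measure $x_i$ and $x_{i+1}$ within $\alpha/\kappa_0$.

Let $B=B_{\min\{I,i\}}$, where $\mathbb P(I=j)=\gamma_0^j/\kappa_0$. Since $\kappa_0G_{k_0}=h$,

$$
\begin{aligned}
\kappa_0(x_{i+1}-\gamma_0x_i)&=x_i+\kappa_0\gamma_0^iR_g(B_i)=\kappa_0\mathbb ER_g(B)-b\\
&=\beta+\kappa_0\mathbb ER_{\tilde g}(B)+\kappa_0\mathbb ER_u(B).
\end{aligned}
$$

The left side is known within $2\alpha$, and the pilot term is known exactly. Lemma B.3 estimates the last term within $\alpha$. ∎

The last lemma reduces both upper bounds to the accuracy of $W$.

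**Lemma B.5.** *Suppose that, for both $f=r$ and $f=g$, we have $|W(\pi)-\hat V_u^\pi|\le75\alpha$ for all deterministic stationary $\pi$. Then every stationary $\pi$ satisfies*

$$
|\check V^\pi_{F_r}+c_rh-V_r^\pi|\le\varepsilon/4,\qquad|\check V^\pi_{F_g}+\hat\beta-(V_g^\pi-b)|\le\varepsilon_g/4.\tag{8}
$$

*The same bounds hold with $V$ in place of $\check V$, and (4) returns an $(\varepsilon,\nu)$-solution.*

*Proof.* The vector $u$ is a candidate in Step 5, so $|\hat V^\pi_{\hat u-u}|\le150\alpha$ for deterministic $\pi$. This extends to all policies, because occupancy measures are convex combinations of deterministic ones. Lemma B.1 then gives $|V^\pi_{\hat u-u}|\le151\alpha$.

Now $F_f+c_f-f=\hat u-u$ and $\|F_f\|_\infty\le2$. Passing to the second model adds at most $\alpha$, and $\hat\beta$ adds at most $3\alpha$. This proves (8).

Mix the occupancy measures of $\pi^\star$ and $\bar\pi$ in the second model, giving weight $\varepsilon/(2h)$ to $\bar\pi$. By (8), the left side of the constraint in (4) is then at least

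$$
\frac{\xi\varepsilon}{2h}-\frac{\varepsilon_g}4\ge\frac{\varepsilon_g}4-\nu .
$$

So the mixture is feasible, and its objective is at least $V_r^\star-c_rh-3\varepsilon/4$. Applying (8) to the maximizer gives $V_r\ge V_r^\star-\varepsilon$ and $V_g\ge b-\nu$. ∎

## C Proof of Theorem 3.1

We first show that a stochastic policy has the same value as the determinant-weighted mixture of deterministic policies.

**Lemma C.1.** *For every positive $q\in\mathbb R^d$ and $\mu(a\mid s)\propto q_{sa}$,*

$$
\hat V_u^\mu(\rho')=\mathbb E_{\pi\sim\omega_q}\hat V_u^\pi(\rho').
$$

*The marginals of $\omega_q$ can be computed, and $\omega_q$ can be sampled, in polynomial time.*

*Proof.* Write $\det_\pi=\det(\mathrm{Id}-\gamma\hat P_\pi)$. The eigenvalues of this matrix have modulus in $[1-\gamma,2]$, and the determinant is positive by continuity from $\gamma=0$. Thus $h^{-S}\le\det_\pi\le2^S$.

By Cramer's rule, $\det_\mu\hat V_u^\mu(s)$ is the determinant of $\mathrm{Id}-\gamma\hat P_\mu$ with column $s$ replaced by the vector $(\sum_a\mu(a\mid s')u(s',a))_{s'}$. In both matrices, each row $s'$ is a $\mu(\cdot\mid s')$-average of rows indexed by actions. Multilinearity gives

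$$
{\det}_\mu=\sum_\pi{\det}_\pi\prod_{s'}\mu(\pi(s')\mid s'),\qquad
{\det}_\mu\,\hat V^\mu_u(s)=\sum_\pi{\det}_\pi\,\hat V_u^\pi(s)\prod_{s'}\mu(\pi(s')\mid s').
$$

Divide, and average over $s\sim\rho'$, to obtain the identity.

Likewise, $Z(q)=\det\sum_{s,a}q_{sa}e_s(e_s-\gamma\hat P(\cdot\mid s,a))^\top$. Fixing the actions at some states amounts to setting the other weights at those states to zero. Conditional marginals are therefore ratios of determinants, and we can sample one state at a time. ∎

**Lemma C.2.** *A positive $q\in\mathcal Q$ satisfying (3) can be found with $O(d^2\log(2dh))$ linear optimizations over $\mathcal Q$.*

*Proof.* Consider the potential

$$
\Psi(q)=\log Z(q)+\frac1A\sum_{s,a}\log q_{sa}.
$$

On $\mathcal Q$ it is at most $S\log(2h^2)$. Start from the occupancy measure of the uniform policy. It has $q_{sa}\ge1/(2d)$, so $\Psi\ge-S\log(4Sdh)$.

Suppose that $q'$ violates (3). Index pairs by $i$, and put $a_i=p_i+1/A$ and $x_i=\min\{q_i'/q_i,4d\}$. Then $\sum_ia_i=2S$. Also $\sum_ia_ix_i\ge4S$, because any truncated term alone contributes at least $4S$. Let $q^+=(1-\lambda)q+\lambda q'$ with $\lambda=1/(32d^2)$. Then

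$$
\Psi(q^+)-\Psi(q)\overset{(a)}\ge\sum_ia_i\log\frac{q_i^+}{q_i}\overset{(b)}\ge\sum_ia_i\big[\lambda(x_i-1)-16d^2\lambda^2\big]\ge S\lambda .
$$

In (a), we apply Jensen's inequality to $Z(q^+)/Z(q)=\mathbb E_{\omega_q}\prod_s(q^+/q)_{s,\pi(s)}$. In (b), we use $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. The range of $\Psi$ now bounds the number of updates. ∎

Let $\mathsf A^\mu_u$ be the advantage function of $\mu$ for the reward $u$ in the coarse model.

**Lemma C.3.** *In both cases of Step 4, $\mathbb E\psi_{sa}=0$ and $\mathbb E[\psi_{sa}R_u(\tau)]=q_{sa}\mathsf A_u^\mu(s,a)$. For every $q'\in\mathcal Q$,*

$$
\sum_{s,a}\frac{q'_{sa}}{q_{sa}}\mathbb E\psi_{sa}^2\le36K,\qquad\sum_{s,a}\frac{q'_{sa}}{q_{sa}}\mathbb E|\psi_{sa}|\le24K.\tag{9}
$$

*Proof.* The policy $\mu$ is the softmax policy with parameters $\theta=\log q$, and its occupancy measure from $\rho'$ is $q$. The softmax policy gradient formula (Agarwal et al., 2021) states that

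$$
\partial\hat V_u^\mu(\rho')/\partial\theta_{sa}=q_{sa}\mathsf A_u^\mu(s,a).
$$

Suppose $S<h$. Differentiating the identity of Lemma C.1 shows that this derivative is the covariance of $\mathbf 1\{\pi(s)=a\}$ and $\hat V_u^\pi(\rho')$ under $\omega_q$. By (2), the covariance equals $\mathbb E[\psi_{sa}R_u(\tau)]$. The score is centered, with $\mathbb E\psi_{sa}^2\le9p_{sa}$ and $\mathbb E|\psi_{sa}|\le6p_{sa}$. Hence (3) gives (9).

Suppose $h\le S$. Given $I$, the quantity $\psi_{sa}/\kappa_H$ is the derivative of the log-likelihood of the first $(I+1)H$ steps. Differentiating (2) gives the identity. Termwise differentiation is valid because $I$ has geometric tails and the score grows at most linearly in $I$.

The summands of the score are martingale differences, and they are independent of $I$. By (6), $\mathbb P((I+1)H>t)=\gamma^{H\lfloor t/H\rfloor}\le e\gamma^t$. Thus $\mathbb E\psi_{sa}=0$, $\mathbb E\psi_{sa}^2\le9e\,q_{sa}$ and $\mathbb E|\psi_{sa}|\le6e\,q_{sa}$. Since $\sum q'_{sa}=h$, (9) follows. ∎

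**We now prove Theorem 3.1.** The arguments in Step 4 have absolute value at most $G_H\le w_0$, so Lemma B.2 applies through (7). For every $q'\in\mathcal Q$,

$$
\sum_{s,a}q'_{sa}|\hat{\mathsf A}-\mathsf A^\mu_u|(s,a)
\overset{(a)}\le\frac\alpha{\sqrt{dK}}\sum_{s,a}\frac{q'_{sa}}{q_{sa}}\sqrt{\mathbb E\psi_{sa}^2}
\overset{(b)}\le\frac{\alpha\sqrt{4d\cdot36K}}{\sqrt{dK}}=12\alpha.\tag{10}
$$

Step (a) uses Lemmas B.2 and C.3. Step (b) uses Cauchy–Schwarz, (9), and the bound $\sum q'_{sa}/q_{sa}\le4d$ from (3).

The performance difference lemma (Kakade and Langford, 2002) states that $\hat V_u^\pi=\hat V_u^\mu+\hat V^\pi_{\mathsf A_u^\mu}$. Since $\hat\rho\le2\rho'$, the occupancy measure of $\pi$ from $\hat\rho$ is at most twice an element of $\mathcal Q$. Therefore $|W(\pi)-\hat V_u^\pi|\le\alpha+24\alpha$, and Lemma B.5 proves correctness.

Up to logarithms and the common factor $L^2/\alpha^2$, the pilot costs $d$ labels and the advantage estimate costs $dK$. Lemmas B.3 and B.4 cost $(h/w_0)^2\le4$. All segments have length $O(h)$.

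Finally, Step 5 is a linear program of polynomial size. Indeed, $W(\pi)=\hat V^\pi_{\hat{\mathsf A}+\hat v/h}$, and for any $v$,

$$
\max_\pi\hat V_v^\pi=\min\big\{\hat\rho^\top Y:\ Y(s)\ge v(s,a)+\gamma\hat P(\cdot\mid s,a)^\top Y\ \text{for all }s,a\big\}.
$$

Apply this to $v=\pm(\hat u-\hat{\mathsf A}-\hat v/h)$. ∎

**We then prove Corollary 3.1.** By (8), $\pi^\star$ is feasible for the modified problem, and $\bar\pi$ has margin at least $\xi$. Rescale both tables to $[0,1]$ by $F\mapsto(F+2)/4$.

Theorem 1 of Ding et al. (2020) concerns a known CMDP with margin $\xi$. With zero initialization and step sizes $2\log A$ and $(1-\gamma)/\sqrt T$, it gives average gap $O(h^2/\sqrt T)$ and average violation $O((\xi+\xi^{-1})h^2/\sqrt T)$. Rescaling changes only the constants. By (8), returning to the true CMDP adds at most $\varepsilon_n/2$ to each bound. ∎

## D Proof of Theorem 4.1

**Lemma D.1.** *Comparing an observed segment with its anchor gives an argument in $[-w,w]$. For $\zeta\le1$, the values of $R_u$ at all anchors can be estimated within $\zeta$, with probability $1-\delta$, using $\tilde O(L^2(h/w)^2/\zeta^2)$ labels and polynomial time.*

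*Proof.* For blocks, the argument has absolute value at most $G_{k_0}\le w$. For longer segments, grouping, rounding and the residual contribute at most $w/2+w/8+w/4<w$.

At length $k_j$, we have $\bar R\in[-k_j-w/8,k_j]$, so there are $O(2^j)$ groups. Dynamic programming over the step, the state and the partial rounded sum finds a member of each nonempty group.

Let $\tau$ be an anchor of length $k_j$, with halves $\tau'$ and $\tau''$. Then

$$
R_u(\tau)=R_u(\tau')+\gamma^{k_{j-1}}R_u(\tau'').
$$

Using (7), measure $R_u(\tau')-R_u(\mathrm{anc}(\tau'))$ within $\zeta_j=\zeta\,2^{3j/4-J}/12$, and do the same for $\tau''$. Let $E_j$ be the largest resulting error at length $k_j$. Since $R_u(\tau_0)=0$, we have $E_0=0$ and $E_j\le2E_{j-1}+2\zeta_j$. Every error is therefore at most

$$
\sum_{j=1}^J2^{J-j+1}\zeta_j\le\frac\zeta6\sum_{j\ge1}2^{-j/4}\le\zeta .
$$

Up to logarithms, the cost is

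$$
\sum_j2^jL^2/\zeta_j^2=O\Big(4^JL^2\zeta^{-2}\sum_j2^{-j/2}\Big),
$$

and $2^J=H/k_0\le4h/w$. ∎

**We now prove part (a).** We use the theorem of Kiefer and Wolfowitz (1960). Every finite set in $\mathbb R^d$ carries a distribution whose second-moment matrix $\Lambda$ has range equal to the span of the set and satisfies $z^\top\Lambda^\dagger z\le d$ on the set. Apply it to the vectors $z(\tau)$.

For $v$ in their convex hull, define $\psi_v(\tau)=v^\top\Lambda^\dagger z(\tau)$. Under the design distribution,

$$
\mathbb E[\psi_v\langle z(\tau),u\rangle]=\langle v,u\rangle,\qquad\mathbb E\psi_v^2=v^\top\Lambda^\dagger v\le d .
$$

By (7) and Lemma D.1, Lemma B.2 applies with $y=\langle z(\tau),u\rangle$ and $m=d$. It estimates $\langle v,u\rangle$ within $\alpha$ for $N$ chosen vectors $v$, using $\tilde O(L^2d\log(2N)/\alpha^2)$ labels.

For a deterministic stationary $\pi$, let $\mathbb E_\pi$ average over its random $H$-segment in the coarse model, and put $v_\pi=\mathbb E_\pi z(\tau)$.

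- If $S<h$, choose the $A^S$ vectors $v_\pi$.
- If $h\le S$, choose all the vectors $z(\tau)$, of which there are at most $d^H$. Average their estimates under $\mathbb E_\pi$.

In either case $\log N\le K\log d$, and every $\langle v_\pi,u\rangle$ is known within $\alpha$. By (2),

$$
\hat V_u^\pi=\kappa_H\big(\langle v_\pi,u\rangle+\mathbb E_\pi R_u(\mathrm{anc}(\tau))\big).
$$

Define $W(\pi)$ by substituting these estimates and those of Lemma D.1 with $\zeta=\alpha$. Its error is at most $6\alpha$, so Lemma B.5 applies. The pilot, the design, the anchors and the threshold together cost $\tilde O(L^2D_w/\alpha^2)$ labels. ∎

**We then prove part (b).** Calibrate the anchors with $\zeta=\alpha/K$, and call the estimates $\hat R_u$. Run OSAE-HF, but in Step 4 compare $\tau$ with $\mathrm{anc}(\tau)$ and take

$$
\tilde x=R_{\tilde f}(\tau)-R_{\tilde f}(\mathrm{anc}(\tau))-\hat R_u(\mathrm{anc}(\tau)).
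$$

Then $y=x-\tilde x$ is within $\alpha/K$ of $R_u(\tau)$, so $|y|\le2h\alpha$. By the second bound in (9), this error adds at most $24\alpha$ to (10). Hence $|W(\pi)-\hat V_u^\pi|\le\alpha+2\cdot36\alpha$, and Lemma B.5 applies. The anchors now cost $\tilde O(L^2K^2(h/w)^2/\alpha^2)$ labels. ∎

## E Proof of Theorem 5.1

**The two examples.** The Bradley–Terry link has $\sigma'\ge1/10$ on $[-2,2]$. Its divergence is at most $\frac12(x-x')^2\max_{[x,x']}\sigma'\le\frac e2(x-x')^2e^{-|x|}$, which gives (5).

The second link has derivative $\frac3{2L}\operatorname{sech}^2\frac x{2w}$. This is at least $1/L$ on $[-w,w]$ and changes by a factor of at most $e$ over a unit interval. Also $\sigma(1-\sigma)\ge\frac14\operatorname{sech}^2\frac x{2w}$. The inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ gives (5) with constant $36e^3<10^3$.

**Reduction to an unconstrained problem.** Fix $\zeta\le1/100$. Below we construct two families of MDPs, which we call *gadgets*. Each gadget has at most $S-2$ states and a per-step function $f_\theta$ with values in $[0,1]$. Within a family, only $f_\theta$ depends on $\theta$, and the optimal value $U^\star\in[h/2,h/2+1]$ is the same for all $\theta$. Unused states are absorbing, with $f_\theta=1/2$.

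To bound $n_r$, take $r=f_\theta$, $g\equiv1$, $b=h-\xi$ and $\zeta=\varepsilon$. An $(\varepsilon,\nu)$-solution is $\zeta$-optimal in the gadget, and only helpfulness labels depend on $\theta$.

To bound $n_g$, take $g=f_\theta$ and $r=1$ on the gadget, and add two states with $r=0$:

- an absorbing safe state with $g=(U^\star+2\xi/\gamma)/h\in[1/2,1]$;
- an initial state with $g=1/2$, where the first action leads to the safe state and the others enter the gadget.

Set $b=\frac12+\gamma U^\star+\xi\ge h/2$. Suppose a policy enters the gadget with probability $p$ and has conditional value $U$ there. Then

$$
V_r=p\gamma h,\qquad V_g-b=\xi(1-2p)-p\gamma(U^\star-U).
$$

Thus the Slater margin is $\xi$ and $V_r^\star=\gamma h/2$. An $(\varepsilon,\nu)$-solution has $p\ge\frac12-\frac\varepsilon{\gamma h}\ge\frac14$, and therefore

$$
U^\star-U\le\frac4\gamma\Big(\nu+\frac{2\xi\varepsilon}{\gamma h}\Big)\le10\varepsilon_g .
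$$

Take $\zeta=10\varepsilon_g$. Here only harmlessness labels depend on $\theta$.

In either construction, let $n$ be the budget for the labels that depend on $\theta$. The learner finds a $\zeta$-optimal gadget policy with probability at least $0.9$.

**We first show that $n=\Omega(L^2dK/\zeta^2)$.** Let $k=\lfloor\min\{S-3,h/2\}\rfloor$ and $m=\lfloor(S-3)/k\rfloor$. Then $k\ge K/4$, $mk\ge S/4$ and $\gamma^k\ge1/2$.

The gadget consists of $m$ chains of $k$ states and starts at the head of a uniformly random chain. Every action moves forward, and the chains end in a common absorbing state. Each chain state $s$ has an independent uniform good action $\theta_s$. Put $f_\theta(s,\theta_s)=\frac12+\Delta$ with $\Delta=20\zeta/k$, and $f_\theta=\frac12$ elsewhere. Then $U^\star=h/2+\Delta G_k$.

Let $\pi(a\mid s)$ be the probability that the output policy plays $a$ given that it reaches $s$, chosen arbitrarily if it never enters the gadget. Let $\mathcal E$ be the average of $1-\pi(\theta_s\mid s)$ over chain states. We have $U^\star-U\ge k\Delta\mathcal E/2=10\zeta\mathcal E$. The success guarantee therefore gives $\mathbb E\mathcal E\le0.2$.

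Let $N_{sa}$ count those of the $n$ labels whose query contains $(s,a)$, and put $N_s=\sum_aN_{sa}$. A segment contains at most $k$ chain states, each at most once, so $\sum_sN_s\le2kn$. With $n_0=16n/m$, Markov's inequality bounds the average of $\mathbb P(N_s>n_0)$ over $s$ by $1/8$.

Fix $s$ and all other coordinates of $\theta$. Halt the learner just before $N_s$ would exceed $n_0$, and count $\pi(a\mid s)$ as zero on halted runs. Let $\mathbb P_a$ be the law of this experiment when $\theta_s=a$. Let $\mathbb P_0$ be its law when $s$ has no good action and everything else, including $b$, is unchanged.

The arguments under $\mathbb P_0$ and $\mathbb P_a$ differ only for queries containing $(s,a)$, and then by at most $\Delta$. The chain rule and (5) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le10^3\Delta^2L^{-2}\mathbb E_0N_{sa}$. By Pinsker's and Jensen's inequalities,

$$
\frac1A\sum_a\mathbb E_a\pi(a\mid s)\le\frac1A+\sqrt{\frac{10^3\Delta^2n_0}{2AL^2}} .
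$$

Average over $s$ and the other coordinates, and restore the halted runs. This gives

$$
0.8\le1-\mathbb E\mathcal E\le\frac12+\frac18+\sqrt{\frac{8000\,\Delta^2n}{mAL^2}} .
$$

Hence $n=\Omega(L^2Amk^2/\zeta^2)=\Omega(L^2dK/\zeta^2)$.

**We then show that $n=\Omega(L^2h^2/(w^2\zeta^2))$.** Let $\theta=\pm1$ and $\Delta=3\zeta/h$. The gadget has a start state with $f_\theta=1/2$ and four absorbing states with per-step values

$$
\tfrac18+\theta\Delta,\qquad\tfrac78,\qquad\tfrac38-\theta\Delta,\qquad\tfrac58 .
$$

The first action leads uniformly to the first two states, and every other action leads uniformly to the last two. Then $U^\star=h/2+\gamma h\Delta/2$, and the wrong choice loses $\gamma h\Delta\ge2.7\zeta$. A $\zeta$-optimal policy makes the right choice with probability above $1/2$, so it identifies $\theta$. By Pinsker's inequality, the divergence between the two laws of the transcript is at least $1$.

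Consider a query on segments of length $k$. Changing $\theta$ moves its argument by at most $4\Delta G_k\le1$. Every segment is in an absorbing state from its third step on. There are three cases.

1. No segment ends in a $\theta$-dependent state. Then the argument does not change.
2. Either $k\le2$, or two compared segments end in the same state. Then only the first two steps matter, and the argument changes by at most $8\Delta$.
3. Otherwise, $k\ge3$ and some segment ends in a $\theta$-dependent state. Its per-step value $\ell$ is at most $0.4$, and its return is within $2$ of $\ell G_k$. Every other absorbing state has a per-step value at distance at least $0.1$ from $\ell$, and $b\ge G_k/2$. For a comparison and for an absolute judgment alike, $|x|\ge G_k/10-4$.

By (5), each label contributes divergence at most

$$
O(\Delta^2L^{-2})\Big(1+\sup_{G\ge0}G^2e^{-G/(10w)}\Big)=O(\Delta^2w^2/L^2).
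$$

The chain rule gives $n=\Omega(L^2/(w^2\Delta^2))=\Omega(L^2h^2/(w^2\zeta^2))$.

The larger of the two bounds is $\Omega(L^2D_w/\zeta^2)$. Taking $\zeta=\varepsilon$ for $n_r$ and $\zeta=10\varepsilon_g$ for $n_g$ completes the proof. ∎
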